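# Distributed Frequency Control with Hard Capacity Limits under Sinusoidal Power Flows: Instability and a Sharp Damping Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu, Low, Zhao and Mei enforce capacity limits at all times by saturating the commands of a primal-dual frequency controller. Under DC power flow they prove global stability for every positive damping. We ask how much damping the controller needs when the flows are sinusoidal.

First, take two areas without line limits that satisfy an explicit sign condition, with arbitrary gains. For any prescribed swing, however small, there are inertias, dampings and a line strength for which this swing grows beyond 90°.

Second, we find the damping that excludes oscillations on every network. Suppose that all units share a time constant $T$ and a product $a$ of cost weight and gain, that the integral gains are below $1/T$, and that line limits are absent or enforced slowly on a tree. The threshold for area $j$ is then exactly $(\gamma^g_j+\gamma^l_j)/(4(1+\sqrt a))$, where $\gamma^g_j,\gamma^l_j$ are its generation and load gains. If all areas exceed it and an equilibrium with line angles below 90° exists, every trajectory with bounded angle differences converges to the optimal dispatch. If one area is below it, some star network around that area, with suitable limits and loads, has a periodic orbit arbitrarily close to the optimum.

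## I. Introduction

The two-part paper [1], [2] treats the regulation capacity of a control area as a hard limit. A saturated gradient step commands each generator and controllable load, whose first-order dynamics then keep it within range during transients. The stability theorem of [2] is global and requires only that the damping be positive. It is proved for DC power flow. Here we ask whether hard limits still come at no cost in damping when tie-line flows are sinusoidal.

Sinusoidal flows are treated in [3]–[7] for other controllers. In [3], primal-dual dynamics and the network are interconnected as passive systems. Turbine-governor dynamics are included in [4], and a network-preserving model in [5]. In [6], local passivity conditions are given for primary control. In [7], the secant criterion [8] yields less conservative bounds on the ratio of gain to damping. These are sufficient conditions. Conversely, passivity is known to be necessary for stability against all passive environments, for linear systems [9] and for input-output maps [10]. Oscillations caused by excitation limits are studied in [11].

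These results do not settle our question. The saturated units of [2] are not passive, yet no DC network destabilizes them. The environments in [10] are abstract operators, which need not be power networks. We show that areas obeying only the swing equation can exploit the entire shortage of passivity, because a sinusoidal line moves energy between harmonics. The main findings are:

1. *Instability:* for any gains, the controller can amplify a small swing between two lightly damped areas until the angle exceeds 90° (Theorem 1).
2. *Sufficiency:* a local damping condition restores convergence, under restrictions on the time constants and dual gains. A local change of the controller removes these restrictions (Theorem 2).
3. *Necessity:* an area with too little damping sustains an oscillation on some star network (Theorem 3).
4. *Sharpness:* the two bounds coincide when the gains are inversely proportional to the cost weights (Corollary 4).

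Section II gives the model and Section III the results. Section IV evaluates them on the data of [2], and Section V concludes. Proofs are in the appendices.

## II. Network Model

The network is a connected directed graph $(N,E)$ with incidence matrix $C$. Area $j$ has angle $\theta_j$, frequency $\omega_j$, inertia $M_j>0$, damping $D_j>0$ and constant load $p_j$. All variables are deviations from a schedule.

We call the generator and the controllable load of area $j$ its *units*, indexed by $i\in I_j$. Unit $i$ has output $x_i$, which is $P^g_j$ or $-P^l_j$ in the notation of [2]. It has cost $\alpha_ix_i^2/2$, time constant $T_i$ and range $[\underline x_i,\overline x_i]$. With $X_j:=\sum_{i\in I_j}x_i$, the dynamics are
$$\dot\theta=\omega,\qquad M\dot\omega=X-p-D\omega-CF,\qquad T_i\dot x_i=u_i-x_i. \tag{1}$$
The flow on line $e$, with $\theta_e:=(C^T\theta)_e$, is
$$F_e=K_e\,s_{\sigma_e}(\theta_e),\qquad s_\sigma(q):=\sin(\sigma+q)-\sin\sigma. \tag{2}$$
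Here $K_e>0$, and $\sigma_e\in(-\pi/2,\pi/2)$ is the scheduled angle. Linearizing (2) gives the model of [2] with $B_e=K_e\cos\sigma_e$.

The controller of [2] is
$$
\begin{aligned}
z&=X-p-Cf,\qquad y=\lambda+z,\qquad \dot\lambda_j=\gamma^\lambda_jz_j,\\
\dot f_e&=\gamma^f_e\big((C^Ty)_e-\eta_e^++\eta_e^-\big),\\
\dot\eta^+_e&=\gamma^\eta_e[f_e-\overline P_e]^+_{\eta^+_e},\qquad
\dot\eta^-_e=\gamma^\eta_e[\underline P_e-f_e]^+_{\eta^-_e},\\
u_i&=\big[x_i-\gamma_i(\alpha_ix_i+\omega_j+y_j)\big]_{\underline x_i}^{\overline x_i},\qquad i\in I_j.
\end{aligned}\tag{3}
$$
All gains, weights and time constants are positive. The last bracket is saturation, and $[v]^+_\eta$ equals $v$ if $\eta>0$ or $v>0$, and $0$ otherwise. We use the virtual flow $f=B\tilde\phi$ in place of the virtual angle differences of [2], with $\eta^\pm$ and the line gains rescaled accordingly. The droop term, which the command in [2] cancels, is omitted. *No line limits* means $\eta^\pm\equiv0$. Solutions are understood in the Carathéodory sense.

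The following is assumed throughout.

**A1:** $\underline x_i<0<\overline x_i$, $x_i(0)\in[\underline x_i,\overline x_i]$, and $\eta^\pm(0)\ge0$.

Each $x_i$ then stays in its range. At an equilibrium, $\omega=z=0$ and (3) reduces to the KKT conditions for minimizing the total cost subject to $X-p=Cf$ and the limits on $x$ and $f$. On a tree, or with no line limits, the equilibrium output $x^*$ is therefore the optimal dispatch of [2].

## III. Stability under Sinusoidal Power Flows

### A. Loss of stability in two areas

Consider areas $0$ and $1$ with a common inertia $M$ and damping $D$. They are joined by a line $(0,1)$ with $\sigma\ne0$ and no line limits. Define
$$\chi:=\frac{\sum_i\overline x_i-p_0-p_1}{\sum_i(\overline x_i-\underline x_i)},\qquad
\rho_j:=\sum_{i\in I_j}\frac{\overline x_i-\underline x_i}{T_i}.$$
Thus $\chi$ is the fraction of the total range left as upward reserve, and $\rho_j$ measures how fast area $j$ can ramp.

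Let $q:=\sigma+\theta_0-\theta_1$ and $\nu^2:=2K/M$. The normalized swing energy is
$$H:=\frac{\dot q^2}{2\nu^2}+\Phi(q),\qquad \Phi(q):=\int_\sigma^q(\sin v-\sin\sigma)\,dv.$$
The depth of the potential well is $H_{\max}:=\Phi(\pi\operatorname{sgn}\sigma-\sigma)$. By *the well* we mean the component of $\{\Phi<H_{\max}\}$ that contains $\sigma$.

**Theorem 1.** Fix any units, gains and loads such that $0<\chi<1$ and
$$\sigma\,(\chi-\tfrac12)\,(\rho_0-\rho_1)>0. \tag{4}$$
Fix $R>0$ and $0<H_0<H_1<H_{\max}$. Let $\nu$ be sufficiently large, $0<D\le\nu^{-3}$, $M$ sufficiently large depending on $\nu$, and $K=M\nu^2/2$.

Then every trajectory that starts in the well with $H_0\le H\le H_1$ and $|\lambda|,|f|,|\omega_0+\omega_1|\le R$ reaches $H=H_1$ in finite time. If $H_1>\Phi(\frac\pi2\operatorname{sgn}\sigma)$, then $|q|$ exceeds $\pi/2$ at some time.

The controller may start at its equilibrium state, with only the angle displaced. Since $H_0$ is arbitrary, no choice of gains guarantees recovery from a fixed fraction of the well on all networks.

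**Remark 1 (Mechanism).** During a fast swing each command switches between its limits, and the integrators set the duty cycle to $\chi$. The outputs then lag the commands by about a quarter period, so on a harmonic swing they do no work to leading order. A loaded sinusoidal line has an asymmetric well, and the work no longer cancels. Its sign is that of the product in (4).

### B. Sufficient damping

For $r>0$ define
$$\overline D_j(r):=\sum_{i\in I_j}\frac{\max\{\gamma_i,\ r^2/\alpha_i\}}{4(1+r)},\qquad
\underline D_j(r):=\sum_{i\in I_j}\frac{\gamma_i\,r}{2(r^2+2r+\alpha_i\gamma_i)}. \tag{5}$$
Two further assumptions are used.

**A2:** The closed loop has an equilibrium with $|\sigma_e+\theta_e^*|<\pi/2$ on every line.

**A3:** All units have the same time constant $T$, and $\gamma^\lambda_jT<1$ for all $j$. Either there are no line limits, or the network is a tree and the gains $\gamma^\eta_e$ are sufficiently small, depending on the other parameters.

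Let $\Phi_e(\theta_e):=\int_{\theta^*_e}^{\theta_e}(F_e(v)-F_e^*)\,dv$. Let $V_{\rm cr}$ be the smallest of the values $\Phi_e(\pm\pi/2-\sigma_e)$.

**Theorem 2.** Suppose A2 and A3 hold, and that for some $r>0$
$$D_j>\overline D_j(r)\qquad\text{for all }j\in N. \tag{6}$$
There is a function $V_0(x,\lambda,f,\eta^\pm)\ge0$, vanishing at the equilibrium, such that
$$V:=\tfrac12\omega^TM\omega+\sum_e\Phi_e+V_0$$
is nonincreasing. Moreover:

1. Every trajectory with bounded angle differences satisfies $\omega\to0$ and $x\to x^*$.
2. If initially $V<V_{\rm cr}$ and all $|\sigma_e+\theta_e|<\pi/2$, then these inequalities persist and $\theta_e\to\theta^*_e$.

The same conclusions hold without A3 if $z_j$ is replaced throughout (3) by
$$\hat z_j:=z_j+\sum_{i\in I_j}(u_i-x_i). \tag{7}$$

**Remark 2 (Implementation).** Rule (7) computes the mismatch from the commands instead of the outputs. It is a local scalar equation whose right side is nonincreasing in $\hat z_j$, so it has a unique solution, Lipschitz in the state. The equilibria, the hard limits and the communication pattern are unchanged.

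### C. Necessary damping

**Theorem 3.** Let area $0$ have arbitrary parameters $M_0,D_0$ and $T_i,\alpha_i,\gamma_i$ for $i\in I_0$, with
$$D_0<\underline D_0(r)\qquad\text{for some }r>0. \tag{8}$$
Fix any network-wide values of $\gamma^\lambda,\gamma^f,\gamma^\eta$ and any $\varepsilon>0$. There is a star network centered at area $0$, with all $|\sigma_e|<\varepsilon$, and there are capacity limits and loads, such that:

1. A2 holds, and a nonconstant periodic solution of (1)–(3) stays within $\varepsilon$ of the equilibrium in every coordinate. Line limits are inactive on it.
2. The units of the other areas may have any prescribed time constants and products $\alpha_i\gamma_i$, with gains $\gamma_i$ so small that these areas satisfy the inequality in (6).

### D. The exact threshold

If $\alpha_i\gamma_i=a$ for all units, both expressions in (5) equal
$$D^*_j:=\frac{\gamma^g_j+\gamma^l_j}{4\,(1+\sqrt a)} \tag{9}$$
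at $r=\sqrt a$. Here $\gamma_j^g,\gamma_j^l$ are the gains of the two units of area $j$. Theorems 2 and 3 therefore give the following.

**Corollary 4.** Consider the systems that satisfy A2, A3 and $\alpha_i\gamma_i=a$ for all units. If $D_j>D_j^*$ in every area, all trajectories with bounded angle differences converge to the nominal frequency and the optimal dispatch. Any one area with $D_j<D^*_j$ belongs, for suitable limits and loads, to such a system in which this conclusion fails, although every other area is above its threshold.

**Remark 3 (Comparison with the secant criterion).** For $a=1$ the condition reads $\gamma^g_j+\gamma^l_j<8D_j$. The number $8=\sec^3(\pi/3)$ is the secant bound for a static nonlinearity, a lag and a swing equation. Sufficiency in that case, without the price dynamics, is thus in essence known [7], [8]. Theorem 2 extends it to the controller (3). Theorem 3 shows that the constant cannot be improved, however small the angles are. We know of no earlier necessity result of this kind for sinusoidal networks.

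## IV. Case Studies

We evaluate the formulas on the four areas of [2], taking their tabulated parameters at face value. The gains are $\gamma_i=1/T_i$, as in the stability analysis of [1].

| Area $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $D_j$ | 0.0400 | 0.0450 | 0.0500 | 0.0550 |
| $\underline D_j(3/4)$ | 0.0715 | 0.0514 | 0.0666 | 0.0543 |
| $\overline D_j(3/4)$ | 0.0759 | 0.0607 | 0.0893 | 0.0554 |

Areas 1, 2 and 3 satisfy (8), so each of them oscillates on some star for suitable limits and loads. This says nothing about the particular network simulated in [2]. Dampings above the last row, together with rule (7), give the conclusions of Theorem 2 on any network of these areas that satisfies A2.

For Theorem 1, take areas 1 and 2 alone, with the limits and initial dispatch of [2] and no load change. Then $\chi=0.88$, and the ramping capabilities are 55 and 33 MW/s. Condition (4) holds whenever area 1 is scheduled to export.

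## V. Concluding Remarks

Enforcing hard limits by saturating the commands needs no minimum damping under DC power flow, but it does under sinusoidal flows. For the class in Corollary 4, the required amount is exactly (9).

We have not decided the case $D_j=D_j^*$, nor found the threshold of the unmodified controller without A3. The periodic orbits of Theorem 3 are not claimed to be attracting, whereas Theorem 1 covers an open set of initial states.

## References

[1] Z. Wang, F. Liu, S. H. Low, C. Zhao, S. Mei, "Distributed frequency control with operational constraints, Part I: Per-node power balance," arXiv:1702.07965.

[2] Z. Wang, F. Liu, S. H. Low, C. Zhao, S. Mei, "Distributed frequency control with operational constraints, Part II: Network power balance," arXiv:1703.00083.

[3] T. Stegink, C. De Persis, A. van der Schaft, "A unifying energy-based approach to stability of power grids with market dynamics," *IEEE Trans. Autom. Control*, 2017.

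[4] S. Trip, C. De Persis, "Optimal frequency regulation in nonlinear power networks including turbine-governor dynamics," arXiv:1509.07617.

[5] Z. Wang et al., "Distributed optimal frequency control considering a nonlinear network-preserving model," arXiv:1709.01543.

[6] A. Kasis, E. Devane, C. Spanias, I. Lestas, "Primary frequency regulation with load-side participation, Part I: Stability and optimality," *IEEE Trans. Power Syst.*, 2017.

[7] N. Monshizadeh, I. Lestas, "Secant and Popov-like conditions in power network stability," *Automatica*, 2019.

[8] M. Arcak, E. D. Sontag, "Diagonal stability of a class of cyclic systems and its connection with the secant criterion," *Automatica*, 2006.

[9] J. E. Colgate, N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, 1988.

[10] S. Z. Khong, A. van der Schaft, "On the converse of the passivity and small-gain theorems for input-output maps," *Automatica*, 2018.

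[11] W. Ji, V. Venkatasubramanian, "Hard-limit induced chaos in a fundamental power system model," *Int. J. Electr. Power Energy Syst.*, 1996.

## Appendix A: Proof of Theorem 1

Let $q^\circ$ be a solution of $\ddot q+\nu^2\Phi'(q)=0$ in the well, with energy $H\in(0,H_{\max})$. Regard time as uniformly distributed over one period, and put
$$G(H,b):=\Pr(\dot q^\circ>\nu b),\qquad S(H,b):=\operatorname{Cov}\big(q^\circ,\mathbf 1\{\dot q^\circ>\nu b\}\big).$$
Neither function depends on $\nu$. By time reversal, neither changes if $\dot q^\circ$ is replaced by $-\dot q^\circ$. Both are continuous, since level sets of $\dot q^\circ$ have measure zero. Also, $G$ decreases strictly from $1$ to $0$ on $|b|\le\sqrt{2H}$, and $G(H,0)=1/2$.

**Lemma A.1.** For $0<|b|<\sqrt{2H}$, $S(H,b)$ has the sign of $-\sigma b$.

*Proof.* By symmetry, assume $\sigma>0$ and $b>0$. Then
$$2S=\operatorname{Cov}\big(q^\circ,\mathbf 1\{\Phi(q^\circ)<H-b^2/2\}\big).$$
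It suffices to show that the conditional mean of $q^\circ$ given $\Phi(q^\circ)=v$ increases strictly with $v$.

Write the two points of the well at level $v$ as $c\pm h$, where $h\in(0,\pi)$ increases with $v$. Equality of their potentials gives $\sin c=h\sin\sigma/\sin h$. Moreover $\Phi'(c+h)-\Phi'(c-h)=2\cos c\sin h>0$. Hence $c\in(0,\pi/2)$, and $c$ increases with $h$.

The speed is the same at both points, so their weights are proportional to $1/|\Phi'(c\pm h)|$. The conditional mean is
$$c+h\,\frac{\sin\sigma-\sin c\cos h}{\cos c\sin h}=c+(1-h\cot h)\tan c,$$
which increases strictly with $h$. ∎

*Proof of Theorem 1.* Fix $H_2\in(H_1,H_{\max})$ and follow the trajectory while $H\le H_2$. Implied constants do not depend on $\nu$, $M$, $D$ or the trajectory. The symbol $o(1)$ refers to $\nu\to\infty$.

*Step 1: the commands act as relays.* The pair $(\lambda_0-\lambda_1,f)$ obeys a linear system with the Hurwitz matrix
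$$\begin{pmatrix}0&-\gamma^\lambda_0-\gamma^\lambda_1\\ \gamma^f&-2\gamma^f\end{pmatrix},$$
driven by the bounded signal $X-p$. So this pair and $z$ are $O(1)$. Put $k:=(1/\gamma^\lambda_0+1/\gamma^\lambda_1)^{-1}$ and
$$\mu:=k\Big(\sum_j\frac{\lambda_j}{\gamma^\lambda_j}+\sum_iT_ix_i\Big),\qquad\text{so that}\qquad
\dot\mu=k\Big(\sum_iu_i-p_0-p_1\Big). \tag{A.1}$$
Then $y_j=\mu+O(1)$. Hence there is a constant $c_0$ such that, for $i\in I_j$,
$$u_i=\underline x_i\ \text{ if }\omega_j+\mu>c_0,\qquad u_i=\overline x_i\ \text{ if }\omega_j+\mu<-c_0. \tag{A.2}$$

Let $\bar\omega:=(\omega_0+\omega_1)/2$. Since $0<\chi<1$ and $\dot q=O(\nu)$, (A.1) and (A.2) give $\sup|\mu|\le O(\nu)+\sup|\bar\omega|$. On the other hand,
$$2M\dot{\bar\omega}+2D\bar\omega=\frac d{dt}\Big(\frac\mu k-\sum_iT_ix_i\Big).$$
Variation of constants and integration by parts give $\sup|\bar\omega|=O(1+\sup|\mu|/M)$. For $M\ge\nu$ and $\nu$ large, it follows that $\mu=O(\nu)$ and $\bar\omega=O(1)$.

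*Step 2: the duty cycle.* Take a window of length $\nu^2$ that starts with energy $H\in[H_0,H_1]$. We have
$$\ddot q+\nu^2\Phi'(q)=(X_0-X_1-p_0+p_1-D\dot q)/M=O(1/M). \tag{A.3}$$
Let $q^\circ$ be the free solution with the same initial data. For $M$ large, Gronwall's inequality gives $|q-q^\circ|+|\dot q-\dot q^\circ|\le1/\nu$ on the window. In particular the energy stays below $H_2$. With a larger $c_0$, (A.2) then holds with $\omega_0,\omega_1$ replaced by $\pm\dot q^\circ/2$.

Put $b:=-2\mu/\nu=O(1)$. One period of $q^\circ$ lasts $\Theta(1/\nu)$, and $\mu$ and $x$ change by $O(1/\nu)$ during it. Freeze $b$ at the start of the period. Outside a fraction $o(1)$ of the period,
$$u_i=\overline x_i-(\overline x_i-\underline x_i)\,\mathbf 1\{\pm\dot q^\circ>\nu b\}, \tag{A.4}$$
with $+$ in area $0$ and $-$ in area $1$. By (A.1), the mean of $\dot b$ over the period is
$$\frac{2k}\nu\sum_i(\overline x_i-\underline x_i)\,\big(G(H,b)-\chi+o(1)\big).$$
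Let $b_H$ solve $G(H,b_H)=\chi$. Then $b$ enters any fixed neighborhood of $b_H$ within time $O(\nu)$ and remains there, uniformly in $H$. Thus $b=b_H+o(1)$ on all but a fraction $o(1)$ of the window.

*Step 3: the energy grows.* Let $\bar q$ be the mean of $q^\circ$. By (A.3) and integration by parts, the change of energy over the window satisfies
$$2K\,\Delta H=O(1)-\int(q-\bar q)(\dot X_0-\dot X_1)\,dt-D\int\dot q^2\,dt.$$
The last term is $O(\nu)$. Insert $\dot x_i=(u_i-x_i)/T_i$. The terms in $x_i$ contribute $O(\nu)$, because $x_i$ is constant up to $O(1/\nu)$ on each period. By (A.4),
$$2K\,\Delta H=\nu^2\big((\rho_0-\rho_1)S(H,b_H)+o(1)\big).$$

The sign of $b_H$ is that of $\frac12-\chi$. By Lemma A.1 and (4), the leading term is positive, and by continuity it is bounded away from zero on $[H_0,H_1]$. Every window therefore adds at least a fixed amount of energy until $H_1$ is reached. The trajectory then follows a free solution of energy $H_1$ to within $1/\nu$ for a full period, which gives the last assertion. ∎

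## Appendix B: Proof of Theorem 2

In this appendix $x,X,u,y,\lambda,f,\eta^\pm$ denote differences from the equilibrium of A2. Put $\kappa:=1/(1+r)$.

**Lemma B.1.** Let $i\in I_j$ and $\delta_i>\max\{\gamma_i,r^2/\alpha_i\}/(4(1+r))$. There are $S_i,\epsilon_i>0$ such that
$$\frac d{dt}\Big(\tfrac12S_iT_ix_i^2\Big)+x_i\omega_j+\kappa u_iy_j\le\delta_i\omega_j^2-\epsilon_ix_i^2.$$

*Proof.* Drop the indices and let $d:=u-x=T\dot x$. Saturation is nondecreasing with slope at most one, so
$$u\big(d+\gamma(\alpha x+\omega+y)\big)\le0.$$
Therefore
$$x\omega+\kappa uy\le\big((1-\kappa)x-\kappa d\big)\omega-\frac\kappa\gamma\big(d^2+\alpha\gamma x^2+(1+\alpha\gamma)xd\big).$$
Bound the first term on the right by $\delta\omega^2+((1-\kappa)x-\kappa d)^2/(4\delta)$. The coefficients of $d^2$ and $x^2$ become
$$\frac{\kappa^2}{4\delta}-\frac\kappa\gamma\qquad\text{and}\qquad\frac{(1-\kappa)^2}{4\delta}-\kappa\alpha,$$
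and both are negative by the choice of $\delta$. The coefficient of $xd$ is $-S$, where $S:=\kappa(1+\alpha\gamma)/\gamma+\kappa(1-\kappa)/(2\delta)$. Finally $xd=\frac d{dt}(Tx^2/2)$. ∎

**Lemma B.2.** Suppose all $T_i=T$, $\gamma^\lambda_jT<1$, and $2T^2\gamma^f_e\gamma^\eta_e<1$. Let $U_j:=\sum_{i\in I_j}u_i$. There is $V_c\ge0$, vanishing at the equilibrium and radially unbounded in $(\lambda,f,\eta^\pm)$, such that
$$\dot V_c\le U^Ty-\sum_j(1-\gamma_j^\lambda T)z_j^2+2T\sum_e\gamma_e^\eta f_e^2. \tag{B.1}$$
With no line limits, the last sum and the condition on $\gamma^\eta_e$ are absent.

*Proof.* For each node take
$$V_j:=\tfrac T2y_j^2+\tfrac12(1/\gamma_j^\lambda-T)\lambda_j^2.$$
Direct differentiation gives $\dot V_j=y_j(z_j+T\dot z_j)-(1-\gamma_j^\lambda T)z_j^2$.

For each line, drop the index and let $s^\pm\ge0$ be the equilibrium slacks of its two limits. Complementary slackness gives $s^\pm\eta^\pm\ge0$. The derivative $\dot\eta^\pm$ is either $\gamma^\eta(\pm f-s^\pm)$ or $0$. When the projection is active, $\eta^\pm\le0$ and $\pm f-s^\pm\le0$. In both cases
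$$\eta^\pm\dot\eta^\pm\le\pm\gamma^\eta\eta^\pm f,\qquad(\pm f+s^\pm)\dot\eta^\pm\le\gamma^\eta f^2.$$
With $\eta:=\eta^+-\eta^-$, take
$$V_e:=\frac{f^2}{2\gamma^f}+Tf\eta+\sum_\pm\Big(\frac{(\eta^\pm)^2}{2\gamma^\eta}+Ts^\pm\eta^\pm\Big).$$
Its quadratic part is positive definite, and
$$\dot V_e\le(f+T\dot f)\big(\dot f/\gamma^f+\eta\big)+2T\gamma^\eta f^2.$$
Now $\dot f_e/\gamma_e^f+\eta_e=(C^Ty)_e$, $z+Cf=X$ and $X+T\dot X=U$. Summing gives (B.1) for $V_c:=\sum V_j+\sum V_e$. With no line limits, omit all terms in $\eta^\pm$. ∎

*Proof of Theorem 2.* By (6), choose the $\delta_i$ of Lemma B.1 with $\sum_{i\in I_j}\delta_i<D_j$. Set
$$V_0:=\tfrac12\sum_iS_iT_ix_i^2+\kappa V_c.$$
The derivative of $\frac12\omega^TM\omega+\sum_e\Phi_e$ is $X^T\omega-\omega^TD\omega$. On a tree, $C$ is injective and $Cf=X-z$, so $|f|^2=O(|x|^2+|z|^2)$. For small $\gamma^\eta_e$ the last term of (B.1) is therefore absorbed. Under A3 the two lemmas give, for some $\epsilon>0$,
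$$\dot V\le-\epsilon\,(|\omega|^2+|x|^2). \tag{B.2}$$

Under rule (7) we have $\hat z+Cf=U$. The calculation of Lemma B.2, with $T$ replaced by $0$ in $V_j$ and $V_e$, then gives $\dot V_c\le U^Ty-|\hat z|^2$ for all time constants and gains. So (B.2) holds without A3.

If the angle differences are bounded, so is $\sum_e\Phi_e$. Then (B.2) bounds $\omega,\lambda,f,\eta^\pm$ and makes $|\omega|^2+|x|^2$ integrable. Barbalat's lemma proves assertion 1.

While all $|\sigma_e+\theta_e|\le\pi/2$, every term of $V$ is nonnegative. Hence $V<V_{\rm cr}$ prevents any line from reaching $\pm\pi/2$. Since $\dot\omega$ is uniformly continuous and $\omega\to0$, we have $\dot\omega\to0$, and so $C(F-F^*)\to0$. It follows that $\sum_e(\theta_e-\theta_e^*)(F_e-F^*_e)\to0$. Each $F_e$ is strictly increasing on this range, so $\theta_e\to\theta^*_e$. ∎

## Appendix C: Proof of Theorem 3

We first find a frequency waveform at which area $0$ exports energy. We then build leaves that draw exactly the corresponding flow.

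Put $a_i:=\alpha_i\gamma_i$ for $i\in I_0$. A unit near its upper limit will be described by its distance $\xi_i$ from that limit:
$$T_i\dot\xi_i=\max\{-\xi_i,\ \gamma_iw-a_i\xi_i\}. \tag{C.1}$$
The right side has slope at most $-\min\{1,a_i\}$ in $\xi_i$, so any two solutions approach each other exponentially. Each periodic $w\in L^2$ thus has a unique periodic response. Let $\Psi w:=\sum_i\xi_i$ be the sum of these responses.

Multiply the difference of two copies of (C.1) by the difference of their solutions and integrate over a period. This shows that $\Psi$ is Lipschitz in $L^2$ with constant $L:=\sum_i\gamma_i/\min\{1,a_i\}$. By (C.1), $\Psi$ also maps bounded sets of $L^2$ into bounded sets of the Sobolev space $H^1$. Inner products and norms below are averages over a period.

**Lemma C.1.** Under (8), there is a periodic $w$ with zero mean such that
$$W(w):=-\langle\Psi w,w\rangle-D_0\|w\|^2>0.$$

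*Proof.* First let $w$ have a short period $h$. It equals $r$ for a fraction $\beta:=(1+r)^{-2}$ of the period and $-1$ otherwise. Its mean is $-r/(1+r)$ and its mean square is $2r/(1+r)$.

The periodic response $\xi_i$ is constant up to $O(h)$, and averaging (C.1) gives
$$\beta\max\{-\xi_i,\gamma_ir-a_i\xi_i\}+(1-\beta)\max\{-\xi_i,-\gamma_i-a_i\xi_i\}=O(h).$$
The left side has slope at most $-\min\{1,a_i\}$ and vanishes at $\xi_i=\gamma_ir/(r^2+2r+a_i)$. Hence
$$W(w)\to\frac{2r}{1+r}\big(\underline D_0(r)-D_0\big)>0\qquad(h\to0).$$

Fix a small $h$. Run this signal for a long time $S$, a multiple of $h$, and then hold $w=r/((1+r)S)$ for time $S^2$. Repeating this pattern gives a periodic signal with zero mean. The integral of $-w\,\Psi w-D_0w^2$ over the first phase grows linearly in $S$. In the second phase $w=O(1/S)$, and $\Psi w=O(1/S)$ up to an exponentially decaying term, so the integral is $O(1)$. Take $S$ large. ∎

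Write the period as $2\pi/\nu$, and let $\mathbb L$ be the space of zero-mean $L^2$ functions with this period. Let $w^{(k)}$ be the $k$th harmonic of $w$, $P_n$ the projection onto harmonics $1,\dots,n$, and $\Pi$ the removal of the mean. Since $W$ is continuous, a small perturbation and a time shift give a smooth $\bar w\in\mathbb L$ with $W(\bar w)>0$ and
$$\bar w^{(1)}\text{ a nonzero multiple of }\sin\nu t,\qquad\bar w^{(k)}(0)\ne0\quad(k\ge2). \tag{C.2}$$

We may assume $\varepsilon<1/4$. A *free swing* is a nonconstant $2\pi/\nu$-periodic solution of
$$m\ddot q+s_\sigma(q)=0,$$
for some $m>0$ and $|\sigma|<\varepsilon$, with $\|q\|_{C^1}<\varepsilon/2$. Its *flow* is $g:=m\ddot q\in\mathbb L$. The set $\mathcal G$ of these flows is invariant under time shifts. It is also invariant under $g\mapsto-g$, by changing the signs of $\sigma$ and $q$.

**Lemma C.2.** Let $w\in\mathbb L$ satisfy $P_nw=P_n\bar w$. Every $v=P_nv$ with $\langle v,w\rangle>0$ lies in the closed convex cone generated by $\{g\in\mathcal G:\langle g,w\rangle>0\}$.

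*Proof.* We use the classical Lindstedt expansion. Seek even $2\pi$-periodic solutions of $\mu Q''+s_\sigma(Q)=0$ in the form $Q=A(\cos s+Y)$ with $Y\perp\cos s$. After division by $A$, the derivative in $(Y,\mu)$ at $A=0$, $Y=0$, $\mu=\cos\sigma$ is invertible. The analytic implicit function theorem gives solutions
$$Q_A=\sum_{k\ge1}A^kQ_k,\qquad Q_1=\cos s,$$
convergent in $C^3$ for small $A$.

By induction, $Q_k$ is a cosine polynomial of degree at most $k$. Let $b_k$ be its coefficient of $e^{\mathrm iks}$, and put $B(\zeta):=\sum b_k\zeta^k$. Comparing top harmonics gives $b_1=1/2$ and
$$(k^2-1)b_k=[\zeta^k]\big(\sin B-B+\tan\sigma\,(\cos B-1)\big).$$
Thus $b_k$ is a polynomial in $\tan\sigma$ of degree at most $k-1$. Its coefficient $c_k$ in that degree satisfies
$$(k^2-1)c_k=-\tfrac12\sum_{0<l<k}c_lc_{k-l},$$
so $(-1)^{k-1}c_k>0$. We can therefore fix $|\sigma|<\varepsilon$, outside a countable set, with all $b_k\ne0$.

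Suppose the lemma fails. By separation, some $h\in\mathbb L$ has $\langle v,h\rangle<0$ and is nonnegative on the cone. Since $\mathcal G=-\mathcal G$,
$$\langle g,h\rangle\langle g,w\rangle\ge0\qquad\text{for all }g\in\mathcal G. \tag{C.3}$$
Apply this to the flow of $Q_A(k\nu(t-\tau))$, divide by $A^2$ and let $A\to0$. We obtain $h^{(k)}(\tau)w^{(k)}(\tau)\ge0$ for all $\tau$. Hence $h^{(k)}=\kappa_kw^{(k)}$ with $\kappa_k\ge0$ for $k\le n$.

Next let $g_{A,\tau}$ be the flow of $Q_A(\nu(t-\tau))$. As $A\to0$, the function $\tau\mapsto\langle g_{A,\tau},w\rangle/A$ tends in $C^1$ to a nonzero multiple of $\sin\nu\tau$. It therefore has a simple zero $\tau_A\to0$. By (C.3), $\langle g_{A,\tau_A},h\rangle=0$ as well.

If $k\le n$ were the first index with $\kappa_k\ne\kappa_1$, we would have
$$0=\langle g_{A,\tau_A},h-\kappa_1w\rangle=-A^k\Big(k^2b_k\cos\sigma\,(\kappa_k-\kappa_1)\,w^{(k)}(0)+o(1)\Big),$$
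contrary to (C.2). So $P_nh=\kappa_1P_nw$, and $\langle v,h\rangle=\kappa_1\langle v,w\rangle\ge0$. This contradicts the choice of $h$. ∎

**Lemma C.3.** Let $q$ be a free swing with parameters $m,\sigma$ and flow $g$. Let $w$ range over a bounded subset of $\mathbb L$, with zero-mean primitive $\Theta$. For small $\delta>0$ there are numbers $m'>0$ and $d$ and a periodic $\psi$, continuous in $w$, such that
$$m'\ddot\psi+d\dot\psi=g^\delta(w):=-s_\sigma(\psi-\delta\Theta). \tag{C.4}$$
As $\delta\to0$, we have $\psi\to q$ in $C^2$ and $g^\delta(w)\to g$, uniformly in $w$. Moreover
$$d\,\|\dot\psi\|^2=\delta\,\langle g^\delta(w),w\rangle. \tag{C.5}$$

*Proof.* At $(\psi,m',d,\delta\Theta)=(q,m,0,0)$, the derivative of the equation in $\psi$ is the formally self-adjoint Fredholm operator $m\partial_t^2+s_\sigma'(q)$. The derivatives in $m'$ and $d$ are $\ddot q$ and $\dot q$.

Suppose $h$ lies in the kernel of this operator and is orthogonal to $\ddot q$ and $\dot q$. Since $\dot q$ also lies in the kernel, the Wronskian $h\ddot q-\dot h\dot q$ is constant. Its mean is $2\langle h,\ddot q\rangle=0$. So $h$ is a multiple of $\dot q$, and hence $h=0$.

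The full derivative is thus onto, with finite-dimensional kernel. The implicit function theorem applies with $\delta\Theta\in C^0$ as parameter. For (C.5), multiply (C.4) by $\dot\psi$ and use $\langle g^\delta(w),\dot\psi-\delta w\rangle=0$. ∎

*Proof of Theorem 3.*

*Step 1: choice of the leaves.* Put
$$\bar g:=-M_0\dot{\bar w}-D_0\bar w-\Pi\Psi\bar w,$$
so that $\langle\bar g,\bar w\rangle=W(\bar w)>0$. Choose $\zeta>0$ with $2\zeta\|\bar w\|<W(\bar w)$. Then choose $n$ with $\|\bar g-P_n\bar g\|\le\zeta/4$ and $M_0n\nu\ge4L$. For $e\in\mathbb L$ with $\|e\|\le\zeta$, define
$$v:=P_n(\bar g+e),\qquad w:=\bar w+(M_0\partial_t+D_0)^{-1}(e-P_ne).$$
Then $P_nw=P_n\bar w$, $\|w-\bar w\|\le\zeta/(4L)$ and $\langle v,w\rangle>0$. The pairs $(v,w)$ form a compact set, being the image of a closed ball of $\mathbb L$ under a compact affine map.

Apply Lemma C.2 at each pair, and take a finite subcover and a partition of unity. This gives finitely many $g_\ell\in\mathcal G$, continuous weights $k_\ell(v,w)\ge0$ and a number $c>0$ such that
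$$\Big\|\sum_\ell k_\ell g_\ell-v\Big\|\le\frac\zeta8,\qquad\langle g_\ell,w\rangle\ge c\ \text{ whenever }k_\ell>0.$$
The weights are never all zero, since $\|v\|>3\zeta/4$. By Lemma C.3, for small $\delta$ the residual
$$\Delta:=\sum_\ell k_\ell\,g^\delta_\ell(w)-\bar g-P_ne$$
has norm at most $\zeta/2$. By (C.5), also $d_\ell>0$ whenever $k_\ell>0$.

*Step 2: the price dynamics.* Consider a star with $J$ leaves on which $X_\ell\equiv p_\ell$ and $\eta^\pm\equiv0$. For $X_0-p_0\in\mathbb L$, the linear equations for $(\lambda,f)$ have a periodic solution with $y_0=-1+Z_J(X_0-p_0)$. Here $Z_J$ is the Fourier multiplier
$$Z_J(s)=\Big(\frac s{s+\gamma^\lambda}+\frac J{s/\gamma^f+1+\gamma^\lambda/s}\Big)^{-1},\qquad s=\mathrm ik\nu,\ k\ne0.$$
The first fraction has real part at least $\nu^2/(\nu^2+(\gamma^\lambda)^2)$, and the second has positive real part. So the $Z_J$ are uniformly bounded, and they tend to zero at each harmonic. Hence $Z_J\to0$ uniformly on compact subsets of $\mathbb L$.

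For $y\in\mathbb L$ with $\|y\|\le\zeta/(4L)$, put $\xi:=\Psi(w+y)$. These functions lie in a bounded subset of $H^1$, independent of $J$ and $\delta$. Fix $J$, at least the number of the $g_\ell$, so large that $\|Z_J\Pi\xi\|\le\zeta/(4L)$ for all of them.

*Step 3: a fixed point.* Since $\|\xi-\Psi\bar w\|\le\zeta/2$, the map
$$(e,y)\mapsto\big(-\Delta-\Pi(\xi-\Psi\bar w),\ -Z_J\Pi\xi\big)$$
sends the product of the two balls into itself. It is continuous with relatively compact range, so Schauder's theorem gives a fixed point. By the definitions of $\bar g$, $w$ and $\Delta$, this point satisfies
$$M_0\dot w=-\Pi\xi-D_0w-\sum_\ell k_\ell\,g_\ell^\delta(w),\qquad y=-Z_J\Pi\xi. \tag{C.6}$$
The functions $w,y,\xi_i$ are bounded in $H^1$, and so uniformly bounded, independently of $\delta$.

*Step 4: the network.* For each $k_\ell>0$, attach a leaf by a line $(\ell,0)$ with scheduled angle $\sigma_\ell$ and
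$$K_\ell=\delta k_\ell,\qquad M_\ell=m'_\ell K_\ell,\qquad D_\ell=d_\ell K_\ell.$$
Split one leaf into identical copies, dividing these three numbers equally, so that there are exactly $J$ leaves.

Give the leaf units the prescribed time constants and products $\alpha_i\gamma_i$, with gains so small that $D_\ell>\overline D_\ell(r)$. Set $\overline x_i=1/(2\alpha_i)$ on the leaves and $p_\ell=\sum_{i\in I_\ell}\overline x_i$. In area $0$, set $\overline x_i=1/\alpha_i$ and $p_0=\sum_{i\in I_0}\overline x_i-\delta\,\mathrm{mean}(\xi)$. All lower limits are arbitrary negative numbers.

Consider
$$\theta_0=\delta\Theta,\qquad\theta_\ell=\psi_\ell,\qquad x_i=\overline x_i-\delta\xi_i\ \ (i\in I_0),\qquad x_i=\overline x_i\ \ (i\notin I_0),$$
with $(\lambda,f)$ from Step 2, so that $y_0=-1+\delta y$. The swing equations are (C.4) and (C.6). For small $\delta$ the lower limits in area $0$ are not reached, and its unit equations reduce to (C.1) with input $w+y$. On a leaf,
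$$\alpha_i\overline x_i+\omega_\ell+y_\ell\le\tfrac12+\varepsilon-1+O(\delta)<0,$$
so its units remain at their upper limits. Since $f=O(\delta)$, any fixed line limits $\underline P_e<0<\overline P_e$ are inactive. We have obtained a nonconstant periodic solution of (1)–(3).

Finally, the system has an equilibrium with $\theta=0$, $f=0$, the leaf units at their upper limits, and a common price $\lambda_j=-1+O(\delta)$ at which area $0$ produces $p_0$. It satisfies A2. For small $\delta$ the periodic solution stays within $\varepsilon$ of it. ∎
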